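# Peak Load Amplification by Linear Real-Time Pricing Feedback in Smart Grid

Claude

*Autonomous unpublished manuscript*

***Abstract*—A price that increases with the total load is meant to remove the peak. This paper asks how far it can raise the peak instead. We consider $N$ price-anticipating consumers with heating ventilation air conditioning (HVAC) systems, first-order thermal dynamics, quadratic discomfort, and time-varying temperature targets. The pricing function is linear and fixed over time. Over all such systems and all horizons, the worst ratio of the peak at the unique Nash equilibrium to the peak under a flat price lies between $N-1-\ln N$ and $N$. If the power limits do not constrain the flat-price schedule and the upper limits are not reached at equilibrium, we determine the worst ratio exactly. For $m$ building types, it is given by a recursion and equals $\sqrt m+O(1)$. For $K$ time slots and any number of consumers, the worst ratio is $(1+o(1))\ln K/\ln\ln K$, even with thermally identical buildings. The results hold for both slot-by-slot and day-ahead play. We also bound the amplification in terms of the price slope and show that a quadratic rebate removes it.**

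***Index Terms*—Demand response, Nash equilibrium, peak load, real-time pricing (RTP), rebound, smart grid.**

## I. INTRODUCTION

Generators and feeders are sized for the largest load they must carry, so a demand response program is judged largely by its peak. A known weakness of prices fixed in advance is rebound: consumption postponed from an expensive period returns later and forms a new peak. A natural remedy is to let the price respond to the total load, so that a new peak becomes expensive as it forms. Ma, Hu, and Spanos [1] studied this feedback for consumers with HVAC systems. They gave conditions for a unique equilibrium within one time slot and for convergence to it, and left the coupling between slots for future work. In their thermal model, however, energy curtailed in one slot adds to the demand in the next.

The available theory is largely reassuring. Load-dependent billing can steer consumers to a cost-minimizing schedule [2], and price feedback can make electric vehicles fill the load valley [3], [4]. Recent studies find that endogenous wholesale prices greatly reduce rebound peaks [5], [6]. Welfare losses under linear prices are also small. The price of anarchy is at most $3/2$ in affine splittable congestion games [7], with refinements for hourly billing [8]. It is $4/3$ for one strategic battery and tends to one as identical batteries are added [9]. These bounds concern sums over time and do not control the peak. Equilibrium peaks have been analyzed for tariffs that charge for the peak itself [10], [11]. The closest worst-case results are bounds of order $\ln K/\ln\ln K$ on the maximum load when indivisible jobs choose among $K$ machines [12], [13].

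We ask by what factor the peak under the linear pricing function of [1] can exceed the peak under a flat price. We know of no earlier worst-case analysis of this ratio. When the buildings, targets, and horizon are unrestricted, the answer is asymptotically $N$, although the equilibrium is unique. Without saturation (Definition 2), the answer is an explicit constant close to the square root of the number of building types. We also find the asymptotically sharp dependence on the horizon. The extremal systems contain large consumers and need long horizons, so they show what the tariff fails to guarantee and are not forecasts for a typical neighborhood.

Section II collects two tools, and Section III defines the game and the peak ratio. Section IV states the worst-case results. Section V gives two ways to protect the peak. Section VI contains exact numerical examples, and Section VII concludes. The main proofs are in the appendices.

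## II. PRELIMINARIES

We write $x_+=\max\{x,0\}$ and $H_n=\sum_{j=1}^n1/j$, with $H_0=0$. The projection of $x$ onto $[a,b]$ is $[x]_a^b$.

### A. Potential Game

*Definition 1 [14]:* A differentiable function is a *potential* of a game with differentiable costs if, for each player, it has the same gradient in that player's strategy as that player's cost.

*Lemma 1:* Suppose the strategy sets are compact boxes, each cost is convex in the player's own strategy, and there is a strictly convex potential. Then the minimizer of the potential is the unique Nash equilibrium.

This standard fact holds because the two problems have the same first-order conditions, which are sufficient by convexity.

### B. Difference Operators

Let $f=(f^1,\dots,f^K)$ be a sequence indexed by time slots, extended by $f^0=f^{K+1}=0$. Define

$$(\Delta f)^k=\sum_{k'\text{ neighbor of }k}(f^k-f^{k'}),\qquad 1\le k\le K. \tag{1}$$

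We use two notions of neighbor. In *mode S*, the only neighbor of $k$ is $k-1$. In *mode D*, the neighbors are $k+1$ and, if $k\ge2$, also $k-1$. The next lemma is a discrete form of Kato's inequality [15].

*Lemma 2:* In both modes, $\sum_k(\Delta f)^k=f^K$. For $h\ge0$, we have in every slot

$$\Delta(f-h)_+\le\mathbf 1\{f>h\}\,\Delta f,\qquad \Delta\min\{f,h\}\ge\mathbf 1\{f<h\}\,\Delta f. \tag{2}$$

*Proof:* The sum telescopes. The inequalities hold term by term in (1), by convexity of $(x-h)_+$ and concavity of $\min\{x,h\}$. □

## III. PROBLEM FORMULATION

### A. System Model

There are $N$ consumers and $K$ slots. In slot $k$, consumer $i$ uses energy $l_i^k\in[l_i^{\min},l_i^{\max}]$, where $l_i^{\min}\ge0$. Starting from a given $T_i^0$, its indoor temperature follows

$$T_i^k=(1-\beta_i)T_i^{k-1}+\beta_iT_i^{\mathrm{out},k}+\gamma_il_i^k \tag{3}$$

where $0\le\beta_i<1$ and $\gamma_i\ne0$. The price is

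$$p^k=p_0+\lambda X^k,\qquad X^k=\sum_il_i^k \tag{4}$$

with constants $p_0$ and $\lambda>0$. The cost in slot $k$ is the Taguchi loss plus the bill,

$$\theta_i(T_i^k-\hat T_i^k)^2+p^kl_i^k \tag{5}$$

where $\theta_i>0$ and the targets $\hat T_i^k$ are arbitrary. This is the HVAC model of [1], except that $\theta_i,\beta_i,\gamma_i$ may differ between buildings.

### B. Energy Consumption Game

In *mode S* (slot by slot, as in [1]), the consumers play a Nash equilibrium for the costs (5) in each slot, given the current temperatures. In *mode D* (day ahead), each consumer commits to a whole schedule and minimizes the sum of (5) over all slots.

The function

$$\sum_i\theta_i(T_i^k-\hat T_i^k)^2+p_0X^k+\frac\lambda2\Big((X^k)^2+\sum_i(l_i^k)^2\Big)$$

is a strictly convex potential for slot $k$ in mode S. Its sum over $k$ is one for mode D. By Lemma 1, the equilibrium is unique for every $\lambda\ge0$.

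From now on, $l_i^k$ is the equilibrium load under RTP. Let $b_i^k$ be the load in the same mode under the flat price $p_0$, and let $B^k=\sum_ib_i^k$. The *peak ratio* is

$$\Gamma=P/B,\qquad P=\max_kX^k,\qquad B=\max_kB^k \tag{6}$$

where we assume $B>0$.

### C. Reduced Equations

Let $v_i^k$ be the marginal comfort value of energy. It is minus the derivative, with respect to $l_i^k$, of the loss in slot $k$ (mode S) or of the total loss (mode D). Let $\bar v_i^k$ be its value under the flat price. Define

$$u_i^k=\frac{v_i^k-\bar v_i^k}{\lambda},\quad \nu_i^k=\frac{\bar v_i^k-p_0}{\lambda},\quad C_i=\frac{\lambda}{2\theta_i\gamma_i^2},\quad \kappa_i=(1-\beta_i)C_i. \tag{7}$$

Thus $u_i^k$ is the extra willingness to pay caused by curtailment, and $\nu_i^k$ is the multiplier of the power limits under the flat price. We call $\kappa_i$ the *type* of building $i$.

A pair $(b,\nu)$ is *admissible* if $b$ respects the limits, $\nu_i^k\le0$ whenever $b_i^k<l_i^{\max}$, and $\nu_i^k\ge0$ whenever $b_i^k>l_i^{\min}$.

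*Lemma 3:* The pair $(b,\nu)$ is admissible, and $(l,u)$ is the unique solution of

$$b_i^k-l_i^k=\kappa_i(\Delta u_i)^k+r_i^ku_i^k \tag{8}$$

$$l_i^k=\big[u_i^k+\nu_i^k-X^k\big]_{l_i^{\min}}^{l_i^{\max}}. \tag{9}$$

Here $r_i^k=C_i\beta_i^2$ in mode D for $k\ge2$, and $r_i^k=C_i\beta_i$ otherwise. In particular,

$$l_i^k>b_i^k\Rightarrow u_i^k\ge X^k+l_i^k,\qquad l_i^k<b_i^k\Rightarrow u_i^k\le X^k+l_i^k. \tag{10}$$

Conversely, every choice of limits, $\beta_i\in[0,1)$, $C_i>0$, and admissible $(b,\nu)$ arises from some system.

*Proof:* See Appendix A. □

*Definition 2:* A system is *unsaturated* if $\nu_i^k=0$ and $l_i^k<l_i^{\max}$ for all $i,k$.

The first condition holds, for example, if the flat-price loads lie strictly inside their limits. In an unsaturated system, RTP may still push a consumer down to its lower limit.

## IV. MAIN RESULTS

Every theorem holds separately in mode S and in mode D. We begin with the unrestricted case.

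*Theorem 1:* The supremum of the peak ratio over all systems with $N$ consumers and all horizons satisfies

$$N-H_{N-1}\le\sup\Gamma\le N. \tag{11}$$

*Proof:* See Appendices B and C. □

In the systems that give the lower bound, at most one consumer draws power in any slot under the flat price. RTP synchronizes them, so that in some slot the total load is close to the sum of their separate peaks. A curtailed consumer can wait while its lower power limit binds, and then recover at the same time as the others.

Next we exclude saturation. Define $\rho_1,\rho_2,\dots$ by

$$\rho_n=1+\sum_{j<n}(1+\rho_j-\rho_n)_+. \tag{12}$$

Each equation has one solution, since its right side is continuous and nonincreasing in $\rho_n$.

*Theorem 2:* For every $N\ge m\ge1$, the supremum of $\Gamma$ over all horizons and all unsaturated systems with $N$ consumers of at most $m$ types is exactly $\rho_m$. Moreover,

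$$\sqrt m-\tfrac13\le\rho_m\le\sqrt m+\tfrac23. \tag{13}$$

*Proof:* See Appendices B and C. □

Since $\rho_1=1$, RTP never raises the peak of an unsaturated population of one type. With two types, the increase can approach 50%.

The recursion has a direct reading. Take $B=1$. A consumer drawing one unit at total load $\rho_j$ faces the marginal price $p_0+\lambda(\rho_j+1)$. If this lasts long enough, its willingness to pay rises to that level. A slowly responding building retains this willingness for a while. It therefore adds $(1+\rho_j-X)_+$ to the load $X$ when a faster building takes its turn.

Our constructions for Theorems 1 and 2 use widely different types and very long horizons. The next theorem shows that a large ratio requires a long horizon. It does not require different types if saturation is allowed.

*Theorem 3:* If $K\le r!$ for a positive integer $r$, then $\Gamma\le r$ for any number of consumers. As $K\to\infty$, the supremum over all systems with $K$ slots is

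$$\sup\Gamma=(1+o(1))\frac{\ln K}{\ln\ln K}. \tag{14}$$

This remains true if all buildings must have the same $\theta,\beta,\gamma$ and the same power limits.

*Proof:* See Appendix D. □

*Remark 1:* The constructions use $\beta_i=0$ for simplicity. With $b,\nu,C_i$ fixed, the equilibrium depends continuously on the $\beta_i$ (Appendix A). Hence all lower bounds also hold if the heat loss is required to be positive.

*Remark 2:* The factorial count in Theorem 3 adapts the level-counting idea of [12], [13]. Here an inequality for the thermal dynamics replaces the comparison with an optimal job assignment. The recursive reuse of consumers in Theorem 1 resembles Bennett's pebbling strategy [16].

*Remark 3:* Our results concern a pricing function that is fixed over the horizon. They do not conflict with [1, Theorem 3], where $\lambda$ is computed from the current aggregate demand in order to meet a prescribed supply.

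## V. PEAK PROTECTION FOR CONSUMERS WITH HVAC SYSTEMS

### A. Price Slope

The provider can limit the amplification by keeping $\lambda$ small. Let $b_{\max}=\max_{i,k}b_i^k$, and let $d=1$ in mode S and $d=2$ in mode D.

*Theorem 4:* Every system satisfies

$$P\le B+b_{\max}\sum_i\frac{d\kappa_i}{1+d\kappa_i}. \tag{15}$$

*Proof:* See Appendix E. □

For identical buildings and $N>3$, the uniqueness condition in [1] is $\lambda\le2\theta\gamma^2/(N-3)$. By Lemma 1, uniqueness holds without it, but it does protect the peak. In mode S, it turns (15) into $P\le B+b_{\max}N/(N-2)$. For large $N$, the peak then rises by at most about the load of one consumer.

### B. Rebate

A second option works for every slope. Replace the bill by

$$p^kl_i^k-\frac\lambda2(l_i^k)^2=\int_{X^k-l_i^k}^{X^k}(p_0+\lambda x)\,dx. \tag{16}$$

This is the familiar incremental-cost charge; see [17] for related externality payments in demand response. The rebate depends only on the consumer's own meter reading.

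*Theorem 5:* With the bill (16), the equilibrium is unique and satisfies

$$\sum_k(X^k-h)_+\le\sum_k(B^k-h)_+\quad\text{for all }h\ge0. \tag{17}$$

In particular, $P\le B$.

*Proof:* See Appendix E. □

This is a counterpart of valley filling [3], [4] for heterogeneous thermal loads. Under (16), all consumers have the marginal price $p^k$, as price takers would. The amplification in Section IV is therefore caused by consumers anticipating their own effect on the price.

## VI. NUMERICAL RESULTS

A four-slot example in mode S can be checked by hand. Take two consumers with $\lambda=\gamma_i=1$, $\beta_i=0$, $T_i^0=0$, limits $[0,2]$, $\theta_1=1$, and $\theta_2=21$. The targets are $\hat T_1=(1,2,3,3)+p_0/2$ and $\hat T_2=(0,0,0,1)+p_0/42$. This system is unsaturated. Table I lists the loads of the two consumers.

**TABLE I. EQUILIBRIUM LOADS**

| Tariff | Slot 1 | Slot 2 | Slot 3 | Slot 4 | Peak |
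|---|---|---|---|---|---|
| Flat | (1, 0) | (1, 0) | (1, 0) | (0, 1) | 1 |
| RTP | (1/2, 0) | (3/4, 0) | (7/8, 0) | (1/5, 19/20) | 23/20 |
| RTP with rebate | (2/3, 0) | (8/9, 0) | (26/27, 0) | (0, 42/43) | 42/43 |

Under RTP, consumer 1 enters the last slot with a temperature deficit of $7/8$. The first-order conditions there are $2(7/8-l_1)=2l_1+l_2$ and $42(1-l_2)=l_1+2l_2$. The peak rises by 15%, and the rebate removes the rise.

Table II gives the first constants of Theorem 2.

**TABLE II. WORST PEAK RATIO WITHOUT SATURATION**

| $m$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\rho_m$ | 1 | 3/2 | 11/6 | 19/9 | 85/36 | 371/144 |

With saturation, recursion (24) in Appendix C gives the lower bounds $25/12$ for $N=3$ and $197/72$ for $N=4$. Thus saturation makes the worst case strictly worse already for three consumers.

## VII. CONCLUSION

A fixed linear pricing function gives a unique equilibrium in the HVAC game but does not guarantee a lower peak. The worst peak ratio is $N-O(\ln N)$ in general, exactly $\rho_m$ for $m$ types without saturation, and asymptotically $\ln K/\ln\ln K$ over $K$ slots. These statements hold with and without day-ahead planning. A small slope limits the effect, and a quadratic rebate removes it.

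We have not closed the additive gap in (11). It also remains open to find the worst ratio under simultaneous bounds on the horizon, the consumer sizes, and the spread of the types.

## APPENDIX A: PROOF OF LEMMA 3

*Proof:* Let $A_i$ be the $K\times K$ matrix with $1$ on the diagonal, $-(1-\beta_i)$ just below it, and zeros elsewhere. Let $\bar T_i$ be the temperature under the flat price. By (3), $A_i(\bar T_i-T_i)=\gamma_i(b_i-l_i)$. Also,

$$v_i=2\theta_i\gamma_i(\hat T_i-T_i)\ \text{ in mode S},\qquad A_i^{\mathsf T}v_i=2\theta_i\gamma_i(\hat T_i-T_i)\ \text{ in mode D}.$$

The same relations hold for $\bar v_i$ and $\bar T_i$. Subtracting gives $b_i-l_i=C_iA_iu_i$ in mode S and $b_i-l_i=C_iA_iA_i^{\mathsf T}u_i$ in mode D. Written in coordinates, this is (8), which therefore determines $u$ from $l$.

Admissibility is the first-order condition under the flat price. Under RTP, the marginal bill is $p_0+\lambda(X^k+l_i^k)$, so the first-order condition is (9). Lemma 1 gives uniqueness.

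If $l_i^k>b_i^k$, then $b_i^k<l_i^{\max}$ and $l_i^k>l_i^{\min}$. Hence $\nu_i^k\le0$ and $l_i^k\le u_i^k+\nu_i^k-X^k$. This is the first implication in (10), and the second is symmetric.

For the converse, take $\gamma_i=1$, $\theta_i=\lambda/(2C_i)$, and any initial and outdoor temperatures. Let $b_i$ generate $\bar T_i$, put $\bar v_i=p_0+\lambda\nu_i$, and solve the displayed relation for $\hat T_i$. Then $b$ satisfies the flat-price optimality conditions. These targets are continuous in the $\beta_i$. So are the loads, which minimize strictly convex quadratics with continuous coefficients over fixed boxes. □

We record two consequences. Since $r_i^k\ge0$, (2) and (8) give

$$\kappa_i\,\Delta(u_i-h)_+\le\mathbf 1\{u_i>h\}(b_i-l_i),\qquad h\ge0. \tag{18}$$

Summing over consumers and slots and using Lemma 2, we obtain

$$\sum_k\Psi^k(h)\ge0,\qquad\text{where }\Psi^k(h)=\sum_{i:\,u_i^k>h}(b_i^k-l_i^k). \tag{19}$$

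In Appendices B–D, we choose the unit of energy so that $B=1$.

## APPENDIX B: UPPER BOUNDS IN THEOREMS 1 AND 2

*Proof for Theorem 1:* We show that

$$0\le u_i^k\le P+b_{\max},\qquad P\le N. \tag{20}$$

Suppose some $u_i$ has a negative minimum. Take the first slot attaining it in mode S, or the last in mode D. There $\Delta u_i<0$, so $l_i>b_i$ by (8). Then (10) gives $u_i>0$, a contradiction.

Let $U=\max_{i,k}u_i^k$. If $U=0$, then (10) gives $l\le b$, and (20) follows. Otherwise, choose $i$ attaining $U$, and let $k$ be the first (mode S) or last (mode D) slot with $u_i^k=U$. Then $(\Delta u_i)^k>0$, so $l_i^k<b_i^k$. By (10),

$$U\le X^k+b_{\max}\le X^k+1.$$

In every slot, (10) also gives $l_j\le\max\{b_j,U-X\}$ for all $j$. Thus $X\le N$ in any slot with $X\ge U-1$. The peak slot is such a slot, because $P\ge X^k$. □

*Proof for Theorem 2:* The sequence $\rho_n$ is increasing, because the right side of (12), with $\rho_n$ replaced by $\rho_{n-1}$, equals $\rho_{n-1}+1$.

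Put $\mu=\sum_il_i^{\min}$ and $c=1-\mu\ge0$. Shift the variables by

$$\tilde l_i=l_i-l_i^{\min},\qquad \tilde b_i=b_i-l_i^{\min},\qquad Y=X-\mu,\qquad w_i=u_i-l_i^{\min}-\mu.$$

In an unsaturated system, (9) becomes $\tilde l_i=(w_i-Y)_+$. Also $Y=\sum_i\tilde l_i$, $\tilde b_i\ge0$, and $\sum_i\tilde b_i\le c$.

We may assume there are exactly $m$ types, $\kappa_{(1)}>\dots>\kappa_{(m)}$, with consumer groups $G_1,\dots,G_m$. We prove by induction on $n$ that

$$\sum_{i\in G_n}(w_i^k-c\rho_n)_+\le c\quad\text{for all }k. \tag{21}$$

Note that (21) for group $j$ implies

$$\sum_{i\in G_j}\tilde l_i\le(c+c\rho_j-Y)_+\quad\text{in every slot with }Y\ge c\rho_j. \tag{22}$$

Indeed, if the left side is positive, at least one term of (21) has decreased by the full amount $Y-c\rho_j$.

Let $h=c\rho_n$ and $G=G_n\cup\dots\cup G_m$. Consider a slot that maximizes

$$\Phi^k=\sum_{i\in G}\kappa_i(w_i^k-h)_+.$$

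In this slot, $\Delta\Phi\ge0$. Let $I=\{i\in G:w_i>h\}$. Apply (18) to each $i\in G$ with the threshold $h+l_i^{\min}+\mu$, and sum. This gives

$$\sum_{i\in I}\tilde l_i\le\sum_{i\in I}\tilde b_i\le c. \tag{23}$$

If $Y>h$, then $\tilde l_i=0$ on $G\setminus I$. By (22) for $j<n$ and by (12),

$$\sum_{i\in I}\tilde l_i\ge Y-\sum_{j<n}(c+c\rho_j-Y)_+>c\rho_n-c\sum_{j<n}(1+\rho_j-\rho_n)_+=c.$$

This contradicts (23). Hence $Y\le h$, and $\sum_{i\in I}(w_i-h)\le\sum_{i\in I}\tilde l_i\le c$. It follows that $\max_k\Phi^k\le\kappa_{(n)}c$, which proves (21).

If some slot had $Y>c\rho_m$, summing (22) over all groups would give $Y\le c\sum_{j\le m}(1+\rho_j-\rho_m)_+=c\rho_m$, a contradiction. Therefore $P\le\mu+c\rho_m\le\rho_m$.

To prove (13), let $S_n=\sum_{j=1}^n(1+\sqrt j-\sqrt n)_+$. The function $(1+\sqrt t-\sqrt n)_+$ is nondecreasing from $0$ to $1$ on $[0,n]$ and has integral $\sqrt n-1/3$. Thus $\sqrt n-1/3\le S_n\le\sqrt n+2/3$.

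If $n$ were the first index with $\rho_n<\sqrt n-1/3$, we would have $\rho_j-\rho_n\ge\sqrt j-\sqrt n$ for all $j<n$. Then (12) would give $\rho_n\ge S_n$, a contradiction. The upper bound follows in the same way. □

## APPENDIX C: LOWER BOUNDS IN THEOREMS 1 AND 2

*Proof:* One construction, with two schedules, gives both bounds.

*1) Time scales.* Fix $N$, and let the integer $Q\ge2$ tend to infinity. Put $n_i=Q^{2^{N-i}}$, so that $\prod_{j>i}n_j=n_i/Q$. The slots are the integer strings

$$(y_1,z_1,\dots,y_N,z_N),\qquad 0\le y_i<n_i^2,\quad 0\le z_i<n_i,$$

in lexicographic order. An *$i$-block* is an interval of slots obtained by fixing all digits before $y_i$. An *$i$-period* is obtained by fixing $y_i$ as well. Let $\tau_i$ be $n_i$ times the length of an $i$-period, so an $i$-block has length $n_i\tau_i$.

Take $\beta_i=0$ and limits $[0,N+1]$. Set $C_i=\tau_i$ in mode S and $C_i=\tau_i^2$ in mode D.

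Give each slot the word $\sigma\in\{0,1\}^N$ with $\sigma_i=\mathbf 1\{z_i=0\}$. Probabilities below refer to a uniformly random slot. The letters are independent, and $\Pr(\sigma_i=1)=1/n_i$.

*2) Schedules.* Each slot whose word contains a zero has one *owner*, with $b_i=1$. All other flat-price loads are zero.

- *Schedule I.* The owner is the smallest $i$ with $\sigma_i=0$, and $\nu\equiv0$.
- *Schedule II.* The owner is the largest $i$ with $\sigma_i=0$. Every other consumer with $\sigma_i=0$ has $\nu_i=-(N+1)$. All remaining multipliers are zero.

Both are admissible, with $B=1$. By (20), $0\le u_i\le N+1$ and $l_i\le N$. Hence $l_i=0$ wherever $\nu_i=-(N+1)$, and $l_i=(u_i-X)_+$ elsewhere. Schedule I is unsaturated.

Let $\omega$ be a word of length $i-1$, where $1\le i\le N$. In Schedule I, we use only $\omega=1^{i-1}$. Let $E_\omega$ be the set of slots whose word begins with $\omega$ and whose owner is $i$. Let $\mathcal F_\omega$ be the set of words $\eta$ such that $\eta1$ is a prefix of $\sigma$ throughout $E_\omega$. Explicitly:

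- In Schedule I, $E_\omega$ consists of the slots whose word begins with $\omega0$, and $\mathcal F_\omega=\{1^{j-1}:j<i\}$.
- In Schedule II, $E_\omega=\{\sigma=\omega01^{N-i}\}$, and $\mathcal F_\omega$ has one element for each letter $1$ of this word.

Each $\eta\in\mathcal F_\omega$ identifies a different *helper* $j=|\eta|+1\ne i$, which has $\nu_j=0$ on $E_\omega$.

Order the words $\omega$ by the lexicographic order of their length-$N$ completions $\omega01\cdots1$. Every $\eta\in\mathcal F_\omega$ precedes $\omega$, so we can define $x_\omega$ recursively by

$$x_\omega=1+\sum_{\eta\in\mathcal F_\omega}(1+x_\eta-x_\omega)_+. \tag{24}$$

We will show that $\liminf_{Q\to\infty}P\ge x_\omega$ for every $\omega$.

*3) Slow variation and balance.* For neighboring slots $k,k'$, we claim that

$$|u_i^k-u_i^{k'}|\le(2N+1)/\tau_i. \tag{25}$$

In mode S, this follows from (8) and $|b_i-l_i|\le N$. In mode D, put $g^k=u_i^k-u_i^{k+1}$ for $1\le k\le K$. By (8), consecutive values of $g$ differ by at most $N/\tau_i^2$. The average of $g$ over any $\tau_i$ consecutive slots has absolute value at most $(N+1)/\tau_i$. These two facts give (25). In particular, $u_i$ varies by at most $(2N+1)/n_i$ on an $i$-period.

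Let $W$ be an $i$-block and $h\ge0$. By (8) and the second inequality in (2),

$$\sum_{k\in W}\mathbf 1\{u_i^k<h\}(b_i^k-l_i^k)\le C_i\sum_{k\in W}(\Delta\min\{u_i,h\})^k\le(4N+2)\tau_i. \tag{26}$$

In mode S, the last sum telescopes to at most $N+1$. In mode D, it telescopes to at most two differences, each bounded by (25).

Now condition on the word beginning with $\omega$, which selects a union of $i$-blocks. The conditional probability of $E_\omega$ is at least

$$(1-1/n_i)\prod_{j>i}n_j^{-1}\ge Q/(2n_i).$$

In the other selected slots, either $b_i=l_i=0$ or $\sigma_i=1$. The latter has probability $1/n_i$, and there $b_i-l_i\ge-N$. Averaging (26) therefore gives

$$\mathbb E\big[\mathbf 1\{u_i<h\}(1-l_i)\mid E_\omega\big]\le(10N+4)/Q. \tag{27}$$

*4) Reaching the levels.* We prove by induction on $\omega$ that, for every $\varepsilon\in(0,1)$,

$$\Pr(u_i<1+x_\omega-\varepsilon\mid E_\omega)\to0. \tag{28}$$

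Let $\delta=\varepsilon/(N+1)$. Call a slot of $E_\omega$ *good* if, for every $\eta\in\mathcal F_\omega$, the corresponding helper has $u_j\ge1+x_\eta-\delta$.

The events $E_\omega$ and $E_\eta$ depend only on $\sigma$ and prescribe the same first $j-1$ letters. Hence the $j$-period of the random slot has the same distribution given either event. The variation of $u_j$ on a $j$-period tends to zero. The induction hypothesis for $\eta$, with $\delta/2$ in place of $\varepsilon$, thus shows that $\Pr(\text{good}\mid E_\omega)\to1$.

In a good slot with $l_i\ge1-\delta$, we have

$$X\ge1-N\delta+\sum_{\eta\in\mathcal F_\omega}(1+x_\eta-X)_+.$$

Comparison with (24) gives $X\ge x_\omega-N\delta$. Hence $u_i=X+l_i\ge h$, where $h=1+x_\omega-\varepsilon$.

Consequently, $1-l_i>\delta$ in every good slot with $u_i<h$. Since $1-l_i\ge-N$ always, (27) yields

$$\delta\Pr(\text{good},\,u_i<h\mid E_\omega)\le\frac{10N+4}{Q}+N\Pr(\text{not good}\mid E_\omega)\to0.$$

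This proves (28).

For large $Q$, there is therefore a good slot with $u_i\ge h$. If $l_i\ge1-\delta$ in that slot, then $X\ge x_\omega-N\delta$. Otherwise, $X\ge u_i-l_i>x_\omega-\varepsilon$. In both cases, $P\ge x_\omega-\varepsilon$.

*5) Evaluating the levels.* In Schedule I, (24) is the recursion (12). Using $m$ consumers gives $\sup\Gamma\ge\rho_m$. If $N>m$, add consumers of an existing type with $b_i\equiv\nu_i\equiv0$. They have $u_i\equiv l_i\equiv0$ and change nothing. This proves Theorem 2.

In Schedule II, write $x(s)=x_\omega$ for the length-$N$ word $s=\omega01\cdots1$. Let $\pi$ be a word of length $N-n$ with $j$ ones and at least one zero. Let $\Sigma(\pi)$ be the sum of $1+x_\eta$ over all $\eta$ such that $\eta1$ is a prefix of $\pi$. We claim that

$$(j+1)\,x(\pi1^n)\ge Z:=1+\Sigma(\pi)+n-H_{j+n}+H_j. \tag{29}$$

For $n=0$, this follows from (24) and $t_+\ge t$. For $n\ge1$, let $x'=x(\pi01^{n-1})$. Then $\Sigma(\pi0)=\Sigma(\pi)$ and $\Sigma(\pi1)=\Sigma(\pi)+1+x'$.

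By induction on $n$, the claim for $\pi0$ gives $(j+1)x'\ge Z-1$. The claim for $\pi1$ then gives

$$(j+2)\,x(\pi1^n)\ge Z+\frac1{j+1}+x'\ge\frac{j+2}{j+1}Z,$$

which proves (29). Taking $\pi=0$ and $n=N-1$ gives $x(01^{N-1})\ge N-H_{N-1}$. This proves Theorem 1. □

## APPENDIX D: PROOF OF THEOREM 3

*Proof of the upper bound:* Let $n(h)$ be the number of slots with $X^k>h$. For an integer $h\ge1$, we bound the terms of (19) using (10).

- If $X^k>h$, every consumer with $u_i^k\le h$ has $l_i^k\le b_i^k$. Hence $\Psi^k(h)\le B^k-X^k<1-h$.
- If $h-1<X^k\le h$, then $\Psi^k(h)\le B^k\le1$.
- If $X^k\le h-1$, every consumer with $l_i^k<b_i^k$ has $u_i^k<h$. Hence $\Psi^k(h)\le0$.

Thus $n(h)\ge1$ implies $n(h-1)>h\,n(h)$. If $P>r$, iteration gives $K\ge n(0)>r!$. This proves the first assertion, and Stirling's formula gives the upper bound in (14). □

*Proof of the lower bound:* Take $\beta_i=0$, limits $[0,1]$, and a common value $C_i=C$. We prescribe $b_i^k\in\{0,1\}$ and $l_i^k\in[0,1]$, and define $u$ by (8).

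It suffices to verify (10). Indeed, put $\nu=l+X-u$ where $l\ne b$. Where $l=b=0$, put $\nu=\min\{0,X-u\}$. Where $l=b=1$, put $\nu=\max\{0,1+X-u\}$. Then $(b,\nu)$ is admissible and (9) holds, so Lemma 3 applies.

Fix $\delta\in(0,1/5)$ and an integer $R\ge2$. Put $J=\lceil R/\delta^2\rceil$ and $q_t=t(1-5\delta)$. For $1\le t\le R$, a *level-$t$ slot* has the following loads.

- One owner has $b=1$ and $l=1-\alpha$, for some $\alpha\in[0,2\delta]$.
- If $t\ge2$, each of $J$ helpers has $b=0$ and $l=(q_{t-1}-2\delta-1+\alpha)_+/J\le\delta^2$.
- All other consumers have $b=l=0$.

In such a slot, $X\ge q_{t-1}-2\delta$, with equality if the helpers' load is positive. Therefore (10) holds provided that

$$u\le q_t+\delta\ \text{ for the owner},\qquad u\ge q_{t-1}-\delta\ \text{ for each helper}. \tag{30}$$

In *idle* slots, all $b$ and $l$ are zero and (10) imposes nothing.

*Mode S.* Take $C=\delta$ and $\alpha=\delta(1-5\delta)$. By (8), owning a slot raises a consumer's $u$ by $1-5\delta$. Helping lowers it by at most $\delta$, and otherwise it stays constant.

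Define a routine that brings a new consumer to level $t$. For $t=1$, give it a level-1 slot. For $t\ge2$, first bring it and $J$ other new consumers to level $t-1$. Then give it a level-$t$ slot with those $J$ consumers as helpers, and never use the helpers again.

The owner of each level-$t$ slot has $u=q_t$, and its helpers have $u\ge q_{t-1}-\delta$. So (30) holds. The length of the routine satisfies $K_1=1$ and $K_t=(J+1)K_{t-1}+1$, so $K_R\le(J+2)^R$. Any further slots are idle.

*Mode D.* Take a complete $J$-ary tree with leaves at level 1 and root at level $R$. It has $K_0\le(J+2)^R$ nodes. Each node is a consumer and owns a different one of the first $K_0$ slots. That slot has the node's level, and the node's children are its helpers. Take any $K\ge JK_0$, leave the other slots idle, and put $C=K_0/\delta$.

Choose the loads from the root downward. Suppose a consumer at level $t$ has load $\alpha'$ as a helper, where $\alpha'=0$ for the root. In its own slot, set

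$$\alpha=\alpha'+q_tC/K\le\delta^2+\delta\le2\delta.$$

Inverting (8) gives

$$u_i^k=\frac1C\sum_{k'}\big(K+1-\max\{k,k'\}\big)(b_i^{k'}-l_i^{k'}).$$

For $k,k'\le K_0$, the factor $K+1-\max\{k,k'\}$ lies between $K-K_0$ and $K$. Hence, for $k\le K_0$, the value $u_i^k$ differs from $K(\alpha-\alpha')/C=q_t$ by at most $2\delta K_0/C=2\delta^2\le\delta$. So (30) holds.

In both modes, every horizon $K\ge(J+2)^{R+1}$ thus admits a system with $B=1$ and

$$P\ge(R-1)(1-5\delta)-2\delta.$$

For fixed $\delta$, the largest such $R$ is $(1+o(1))\ln K/\ln\ln K$. Letting $\delta\to0$ completes the proof. □

## APPENDIX E: PROOFS OF THEOREMS 4 AND 5

*Proof of Theorem 4:* In a peak slot, consider a consumer with excess load $e_i=l_i-b_i>0$. By (10), $u_i\ge P+e_i$ in this slot. By (20), its value at each neighboring slot is at most $P+b_{\max}$. There are at most $d$ neighbors, so (8) gives

$$e_i\le d\kappa_i(P+b_{\max}-u_i)\le d\kappa_i(b_{\max}-e_i).$$

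Solving for $e_i$ and summing over consumers gives (15). □

*Proof of Theorem 5:* The potential of Section III-B, with the terms $\lambda(l_i^k)^2/2$ removed, is a potential for the new game. The losses keep it strictly convex, so the equilibrium is unique.

Equations (8), (18), and (19) do not depend on the bill. The marginal bill is now $p_0+\lambda X^k$, so the argument for (10) gives

$$l_i^k>b_i^k\Rightarrow u_i^k\ge X^k,\qquad l_i^k<b_i^k\Rightarrow u_i^k\le X^k.$$

It follows that $\Psi^k(h)\le0$ if $X^k\le h$, and $\Psi^k(h)\le B^k-X^k$ if $X^k>h$. By (19),

$$\sum_{k:\,X^k>h}(X^k-h)\le\sum_{k:\,X^k>h}(B^k-h)\le\sum_k(B^k-h)_+.$$

This is (17). Taking $h=B$ gives $P\le B$. □

## REFERENCES

[1] K. Ma, G. Hu, and C. J. Spanos, "Distributed energy consumption control via real-time pricing feedback in smart grid," *IEEE Trans. Control Syst. Technol.*, vol. 22, no. 5, 2014.

[2] A.-H. Mohsenian-Rad, V. W. S. Wong, J. Jatskevich, R. Schober, and A. Leon-Garcia, "Autonomous demand-side management based on game-theoretic energy consumption scheduling for the future smart grid," *IEEE Trans. Smart Grid*, vol. 1, no. 3, pp. 320–331, 2010.

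[3] Z. Ma, D. S. Callaway, and I. A. Hiskens, "Decentralized charging control of large populations of plug-in electric vehicles," *IEEE Trans. Control Syst. Technol.*, vol. 21, no. 1, pp. 67–78, 2013.

[4] L. Gan, U. Topcu, and S. H. Low, "Optimal decentralized protocol for electric vehicle charging," *IEEE Trans. Power Syst.*, vol. 28, no. 2, pp. 940–951, 2013.

[5] L. Hirth, "Smart charging without rebound peaks: Wholesale price feedback limits distribution grid peaks from price-responsive electric vehicles," arXiv:2610.34133, 2026.

[6] L. Hirth, "An analytical model to explain under which conditions home batteries create new load peaks in the local grid," arXiv:2611.01286, 2026.

[7] T. Roughgarden and F. Schoppmann, "Local smoothness and the price of anarchy in splittable congestion games," *J. Econ. Theory*, vol. 156, pp. 317–342, 2015.

[8] P. Jacquot, O. Beaude, S. Gaubert, and N. Oudjane, "Analysis and implementation of a hourly billing mechanism for demand response management," arXiv:1712.08622, 2017.

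[9] Z. Jiang, X. Nie, and S. Skoulakis, "The welfare gap of strategic storage: Universal bounds and price non-linearity," arXiv:2602.19660, 2026.

[10] L. Chen, J. Sethuraman, and B. Xu, "Gaming on coincident peak shaving: Equilibrium and strategic behavior," arXiv:2501.02792, 2025.

[11] V. Shah and J. R. Marden, "Playing with peaks: A game-theoretic comparison of electricity pricing mechanisms," arXiv:2511.10854, 2025.

[12] A. Czumaj and B. Vöcking, "Tight bounds for worst-case equilibria," *ACM Trans. Algorithms*, vol. 3, no. 1, 2007.

[13] B. Awerbuch, Y. Azar, Y. Richter, and D. Tsur, "Tradeoffs in worst-case equilibria," *Theor. Comput. Sci.*, vol. 361, pp. 200–209, 2006.

[14] D. Monderer and L. S. Shapley, "Potential games," *Games Econ. Behav.*, vol. 14, no. 1, pp. 124–143, 1996.

[15] T. Kato, "Schrödinger operators with singular potentials," *Israel J. Math.*, vol. 13, pp. 135–148, 1972.

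[16] C. H. Bennett, "Time/space trade-offs for reversible computation," *SIAM J. Comput.*, vol. 18, no. 4, pp. 766–776, 1989.

[17] P. Samadi, H. Mohsenian-Rad, R. Schober, and V. W. S. Wong, "Advanced demand side management for the future smart grid using mechanism design," *IEEE Trans. Smart Grid*, vol. 3, no. 3, pp. 1170–1180, 2012.
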